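# Spectra of sparse inhomogeneous random graphs converge at rate $N^{-1/2}$, up to a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random graph on $N$ vertices with independent edges, edge probabilities at most $p\in[1/N,1/2]$, and expected degrees at most $d$, where $d\ge1$. We compare the empirical spectral distribution of its adjacency matrix with the mean spectral measure of the associated multi-type Poisson Galton–Watson tree. We prove that their expected Wasserstein distance is at most $Cd\sqrt p\log(1/p)$, with $C$ an absolute constant. If $p=O(1/N)$ and the mean degree is bounded below, the expected distance lies between $cN^{-1/2}$ and $CN^{-1/2}\log N$. For i.i.d. vertex weights and a nonzero bounded trace-class kernel, we also show that the expected error in the Stieltjes transform at height $\eta$, maximised over the energy, has exact order $1/(\sqrt N\eta)$ for $N^{-1/2}\log N\le\eta\le1$. The proofs rest on an exact resolvent identity for the Euler characteristic of closed walks.

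## 1. Introduction

Around a typical vertex, a sparse random graph with independent edges looks like a branching process. Its eigenvalue distribution is therefore close to the spectral measure of a random tree. This article is about how close it is.

Avena, Hazra and Malhotra [AHM] study the following version of the model of Bollobás, Janson and Riordan [BJR]. The vertices $i,j\in[N]$ carry weights $w_i,w_j$ and are joined with probability $\varepsilon_Nf(w_i,w_j)$, where $f$ is bounded and $N\varepsilon_N\to\lambda\in(0,\infty)$. The empirical spectral distribution (ESD) of the scaled adjacency matrix converges to a measure $\mu_\lambda$. This goes back to [KSV] for $f\equiv1$ and to [BL] for locally convergent graphs. The article [AHM] identifies the moments and the Stieltjes transform of $\mu_\lambda$, and asks for a rate of convergence in terms of $\lambda$ and $N$. The question has two parts: the distance from the finite graph to $\mu_\lambda$, and the distance from $\mu_\lambda$ to its limit as $\lambda\to\infty$. We treat the first. To our knowledge its exponent was not known even for the homogeneous Erdős–Rényi graph with fixed $\lambda>1$.

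The two usual methods do not reach it. A supercritical graph is a tree only up to distance $O(\log N)$ from a vertex, so comparing neighbourhoods gives logarithmic rates. Resolvent methods give much finer results when the diagonal entries of the resolvent concentrate. For Erdős–Rényi graphs this requires a diverging degree [EKYY, HKM, ADK, HK], which may grow arbitrarily slowly if one averages over the energy [BCHHK]. At fixed degree, concentration holds for random regular graphs [BHY, HY]. For Erdős–Rényi graphs of fixed mean degree the diagonal entries remain random. The limit then has a dense set of atoms [Sa] and, for large $\lambda$, also an absolutely continuous part [AB]; see the survey [Bo].

The fluctuations of the ESD about its mean are of order $N^{-1/2}$, and central limit theorems are known [ST, BGM]. The difficulty is the *bias*, that is, the distance from the mean to the limit.

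We make the number of vertices Poisson with mean $n$. A closed walk with $j$ independent cycles then has weight exactly $n^{-j}$, so differentiating in $n$ counts cycles. The resulting series can be summed in closed form, in every finite graph. The answer is a sum over edges $uv$, and each term contains the entry $G_{uv}$ of the resolvent of the graph without that edge. In a random graph, $u$ and $v$ are then independently chosen vertices, so this entry is small. No stability estimate for the distributional fixed point equation is needed.

Some ingredients have precedents. Differentiating in the size by comparing the effect of a vertex with that of an edge is the cavity scheme of Aizenman, Sims and Starr [ASS]. Treating the inverse size as a variable is central to the polynomial method of [CGTV]. In physics, first-order finite-size corrections have been written as sums over cycles [MPL]. The new ingredients here are the closed form (Proposition 3.2) and its estimation without losing a power of $\operatorname{Im}z$ at resonances.

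**Brief summary of the results.** Theorem 2.1 is the upper bound in Wasserstein distance. It holds for every matrix of edge probabilities at most $1/2$, with no regularity assumption. Theorem 2.2 shows that it is optimal up to the logarithm when the probabilities are $O(1/N)$ and the mean degree is bounded below. Corollary 2.3 applies it to the model of [AHM] with Lipschitz $f$. For deterministic probabilities of order $1/N$, Theorem 2.4 bounds the bias of compactly supported $C^2$ statistics by $N^{-1}$ times a power of $\log N$. Theorem 2.5 gives the exact order of the error in the Stieltjes transform for i.i.d. weights and trace-class kernels.

**Outline.** Section 2 contains the model, the results and examples. Section 3 derives the identity. Section 4 proves the bounds that average over the energy. Section 5 proves the lower bound and the bound at fixed energy. Two analytic lemmas are in the Appendix.

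## 2. Setting and Main results

### 2.1. Model

A *kernel* on a probability space $(\mathcal S,\mu_w)$ is a bounded, symmetric, measurable function $\kappa:\mathcal S^2\to[0,\infty)$. For a finite loopless multigraph $H$, put
$$t(H,\kappa)=\int\prod_{\text{edges }ab\text{ of }H}\kappa(x_a,x_b)\prod_{a\in V(H)}\mu_w(dx_a).$$
Let $\nu_\kappa$ be the probability measure with moments
$$\int x^k\,d\nu_\kappa=\sum_\omega t(T_\omega,\kappa).\tag{2.1}$$
The sum runs over closed walks $\omega$ of length $k$, up to relabelling, whose edges form a tree $T_\omega$. The $2k$-th moment is at most $(2k)^{2k}(1\vee\sup\kappa)^k$, so Carleman's condition holds. The measure $\nu_\kappa$ is the mean spectral measure at the root of the Poisson Galton–Watson tree with kernel $\kappa$. The measure $\mu_\lambda$ of [AHM] is the image of $\nu_{\lambda f}$ under $x\mapsto x/\sqrt\lambda$.

The graph $\mathbb G_N$ on $[N]$ contains each edge $ij$, $i\neq j$, independently with probability $p_{ij}$. We consider two settings.

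- **(D) Deterministic probabilities.** The matrix $(p_{ij})$ is symmetric with zero diagonal. We take $\mathcal S=[N]$ with the uniform measure, and $\kappa(i,j)=Np_{ij}$.
- **(R) Random weights.** A kernel $\kappa$ is given, $w_1,\dots,w_N$ are i.i.d. with law $\mu_w$, and $p_{ij}=\kappa(w_i,w_j)/N$. The edges are independent given the weights.

In both settings we assume the following.

- **H.1 Degrees:** $\int\kappa(x,y)\,\mu_w(dy)\le d$ for all $x$, where $d\ge1$.
- **H.2 Edge probabilities:** $\kappa\le Np$, where $1/N\le p\le1/2$.

Let $\mathbf M_N$ be the adjacency matrix, $\mu_N=\operatorname{ESD}(\mathbf M_N)$ and $\bar\mu_N=\mathbb E\mu_N$. We write $S_\mu(z)=\int(x-z)^{-1}\mu(dx)$ for $z=E+\mathrm i\eta\in\mathbb C^+$. With $F_\mu$ the distribution function of $\mu$, the Wasserstein distance is
$$W_1(\mu,\nu)=\sup_{\operatorname{Lip}\varphi\le1}\int\varphi\,d(\mu-\nu)=\int|F_\mu-F_\nu|\,dx .$$
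The letter $C$ denotes an absolute constant unless we say otherwise.

### 2.2. Main Results

**Theorem 2.1 (Rate of convergence).** *In either setting, under H.1 and H.2,*
$$\mathbb E\,W_1(\mu_N,\nu_\kappa)\le C\,d\sqrt p\,\log(1/p).$$

**Theorem 2.2 (Lower bound).** *In either setting, assume H.2 and let $\bar d=\frac2N\mathbb E\sum_{i<j}p_{ij}$ be the mean degree. For every $\varphi:\mathbb R\to\mathbb C$ and every $c\in\mathbb C$,*
$$\mathbb E\Big|\int\varphi\,d\mu_N-c\Big|\ge\frac{e^{-4Np}\,\bar d}{4(1+8Np)}\cdot\frac{|\varphi(1)+\varphi(-1)-2\varphi(0)|}{\sqrt N}.$$

Take $\varphi(x)=|x|$. If $Np$ is bounded above and $\bar d$ is bounded below, the two theorems give
$$c_1N^{-1/2}\le\mathbb E\,W_1(\mu_N,\nu_\kappa)\le c_2N^{-1/2}\log N,\tag{2.2}$$
where $c_1,c_2>0$ depend only on these bounds. The lower bound also holds with any other deterministic measure in place of $\nu_\kappa$.

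**Corollary 2.3 (Deterministic weights).** *Let $p_{ij}=\varepsilon_Nf(w_i,w_j)$, where $f:[0,\infty)^2\to[0,\infty)$ is symmetric, bounded and Lipschitz, and $N\varepsilon_N\to\lambda\in(0,\infty)$. Put $\Delta_N=\inf\mathbb E[1\wedge|w_{o_N}-W|]$, where the infimum is over couplings of a uniform vertex $o_N$ with $W\sim\mu_w$. For large $N$,*
$$\mathbb E\,W_1\big(\operatorname{ESD}(\mathbf M_N/\sqrt\lambda),\mu_\lambda\big)\le C_{\lambda,f}\Big(\frac{\log N}{\sqrt N}+|N\varepsilon_N-\lambda|+\Delta_N\Big).$$

For smoother test functions the bias is far below the fluctuations.

**Theorem 2.4 (Bias of smooth statistics).** *In setting (D), under H.1 and H.2, every $\varphi\in C^2(\mathbb R)$ supported in $[-K,K]$ satisfies*
$$\Big|\int\varphi\,d(\bar\mu_N-\nu_\kappa)\Big|\le C_{K,d}\,\|\varphi''\|_\infty\,p\log^{5/2}(1/p).$$

Thus, for $p=O(1/N)$, a central limit theorem at scale $N^{-1/2}$ for such a statistic may be centred at $\int\varphi\,d\nu_\kappa$.

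**Theorem 2.5 (Stieltjes transform).** *In setting (R), fix a kernel $\kappa$ whose integral operator on $L^2(\mu_w)$ is nonzero and of trace class. Let $N\ge2(1\vee\sup\kappa)$. For all $z=E+\mathrm i\eta\in\mathbb C^+$,*
$$\mathbb E|S_{\mu_N}(z)-S_{\nu_\kappa}(z)|\le C_\kappa\Big(\frac1{\sqrt N\eta}+\frac{\log N}{N\eta^2}\Big).$$
*For $E=0$ and $\eta\le1$, the left side is at least $c_\kappa/(\sqrt N\eta)$, with $c_\kappa>0$.*

So the supremum of the expected error over $E$ has exact order $1/(\sqrt N\eta)$ for $N^{-1/2}\log N\le\eta\le1$. It does not tend to zero when $\eta=O(N^{-1/2})$.

**Remark 2.6.** We do not know whether the logarithm in (2.2) can be removed. The dependence on $d$ is not optimised, and we do not claim that $\sqrt p$ is the right order when $p\gg1/N$.

### 2.3. Examples

**Example 1: Erdős–Rényi graphs and graphons.** In setting (R), take $\kappa=\lambda f$ with $f\le1$ measurable and $1\le\lambda\le N/2$. Theorem 2.1 gives
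$$\mathbb E\,W_1\big(\operatorname{ESD}(\mathbf M_N/\sqrt\lambda),\mu_\lambda\big)\le C\lambda N^{-1/2}\log N .$$
For $f\equiv1$ and any fixed $\lambda>0$, both (2.2) and Theorem 2.5 apply.

**Example 2: Block models and rank-one models.** Stochastic block models and Chung–Lu graphs with bounded i.i.d. weights have kernels of finite rank, so Theorem 2.5 applies. Norros–Reittu graphs and generalised random graphs with given weights are instances of (D).

**Example 3: Percolation.** Keep each edge of an arbitrary simple $D$-regular graph, such as a hypercube, with probability $\lambda/D$. All row sums equal $\lambda$, so $\nu_\kappa$ is the Erdős–Rényi limit by (2.1). For $D\ge2(1\vee\lambda)$, the expected distance to it is at most $C_\lambda D^{-1/2}\log D$, whatever the underlying graph.

## 3. Counting cycles: An exact identity

### 3.1. Resolvent facts

In this section graphs are finite loopless multigraphs. For a graph $H$ with adjacency matrix $A$, put
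$$G=(A-z)^{-1},\qquad\tau(H)=\operatorname{Tr}G,\qquad y_v=\operatorname{Im}G_{vv},\qquad Y_{uv}=\sqrt{y_uy_v},\qquad\beta_v=-1/G_{vv}.$$
A prime denotes $\partial_z$. The following facts are standard.

**Lemma 3.1.**

1. *(Ward's identity.) We have $\|G\|\le1/\eta$, $G'=G^2$, and $\eta\|G\xi\|^2=\operatorname{Im}\xi^{\mathsf T}G\xi$ for real $\xi$.*
2. *(Schwarz–Pick.) An analytic map $h:\mathbb C^+\to\mathbb C^+$ satisfies $|h'|\le\operatorname{Im}h/\eta$.*
3. *(Schur complement.) Let $R$ be the resolvent of $H-v$ and $\xi=(A_{uv})_{u\ne v}$. For $u\ne v$,*
$$\beta_v=z+\xi^{\mathsf T}R\xi,\quad\operatorname{Im}\beta_v=\eta(1+\|R\xi\|^2),\quad G_{uv}=\frac{(R\xi)_u}{\beta_v},\quad R_{uu}=G_{uu}-\frac{G_{uv}^2}{G_{vv}}.$$
4. *The difference $\tau(H)-\tau(H-v)$ equals $G_{vv}'/G_{vv}$ and has modulus at most $1/\eta$. Hence changing the edges at one vertex changes $\tau$ by at most $2/\eta$.*

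Ward's identity and the inequality $2/Y_{uv}\le1/y_u+1/y_v$ give
$$|G'_{uv}|\le\frac{Y_{uv}}\eta,\qquad\sum_{u\ne v}\frac{|G_{uv}|^2+\eta^2|G_{uv}'|^2}{Y_{uv}}\le\frac{2|V(H)|}\eta.\tag{3.1}$$

### 3.2. The identity

Define
$$\mathcal E(H)=\tau(H)-\sum_v\big(\tau(H)-\tau(H-v)\big)+\sum_e\big(\tau(H)-\tau(H-e)\big),$$
where edges are counted with multiplicity. In the expansion in powers of $1/z$, this weights a closed walk by $1-\#\text{vertices}+\#\text{edges}$, which is its number of independent cycles.

For distinct vertices $u,v$ of a graph $H$, write
$$a=G_{uu},\quad b=G_{vv},\quad g=G_{uv},\quad D=(1+g)^2-ab,\quad\Lambda=\frac{a'}a+\frac{b'}b,\quad X=(1+g)\Lambda-2g'.$$
Adding an edge $uv$ multiplies $\det(A-z)$ by $D$. Hence $D\ne0$ and $\tau(H+uv)-\tau(H)=-D'/D$. Direct differentiation and Lemma 3.1 give
$$(1+g)\frac XD=\Lambda-\frac{D'}D,\qquad|\Lambda|\le\frac2\eta,\qquad\Big|\frac{D'}D\Big|\le\frac2\eta.\tag{3.2}$$
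Set $J_{uv}(H)=-gX/D$.

**Proposition 3.2 (Euler characteristic identity).** *For every graph $H$ and every $z\in\mathbb C^+$,*
$$\mathcal E(H)=\sum_{e=uv}J_{uv}(H-e).$$

*Proof.* Let $G$ be the resolvent of $H$, and write $G_e=G_{uv}$ for $e=uv$. The diagonal entries of $(A-z)G=I$ read $\sum_{e\ni v}G_e=1+zG_{vv}$. Differentiate this relation, and subtract the relation itself multiplied by $G_{vv}'/G_{vv}$. This gives
$$G_{vv}-\frac{G_{vv}'}{G_{vv}}=\sum_{e\ni v}\Big(G_e'-G_e\frac{G'_{vv}}{G_{vv}}\Big).$$
Now sum over $v$. For each edge $e$, let $a,b,g,D,\Lambda,X$ refer to the graph $H-e$. By Lemma 3.1(4),
$$\mathcal E(H)=\sum_{e=uv}\Big[2G_e'-G_e\Big(\frac{G_{uu}'}{G_{uu}}+\frac{G_{vv}'}{G_{vv}}\Big)-\frac{D'}D\Big].$$
The resolvent identity on the block $\{u,v\}$ gives
$$\begin{pmatrix}G_{uu}&G_e\\G_e&G_{vv}\end{pmatrix}=\begin{pmatrix}1+g&a\\b&1+g\end{pmatrix}^{-1}\begin{pmatrix}a&g\\g&b\end{pmatrix}.$$
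Thus $G_{uu}=a/D$, $G_{vv}=b/D$ and $G_e=1-q$, where $q=(1+g)/D$. The bracket equals
$$-\frac{2g'}D+2q\frac{D'}D-(1-q)\Big(\Lambda-2\frac{D'}D\Big)-\frac{D'}D=\frac XD+\frac{D'}D-\Lambda .$$
By (3.2) this is $-gX/D$. ∎

We next isolate the part of $J_{uv}$ that is linear in $g$. For $u\ne v$ put
$$\ell_{uv}=\frac{G_{uv}\,\beta_v'}{\beta_v+G_{uu}}.$$
The denominator $D$ can be very small. The next lemma shows that this costs only a factor $1/Y_{uv}$, which (3.1) absorbs.

**Lemma 3.3 (Linearisation).** *For every graph and all $u\neq v$,*
$$|J_{uv}-\ell_{uv}-\ell_{vu}|\le18\,\frac{|G_{uv}|^2+\eta^2|G_{uv}'|^2}{\eta\,Y_{uv}}.$$

*Proof.* Write $Y=Y_{uv}$ and $D_0=1-ab$. Then $\ell_{uv}+\ell_{vu}=-g\Lambda/D_0$, so the left side is $|g|\,|X/D-\Lambda/D_0|$. Since $|1-ab|^2=|1-a\bar b|^2+4Y^2$, we have
$$|D_0|\ge2Y.\tag{3.3}$$

Suppose that $|g|\le1/2$. Then $|X/D|\le8/\eta$ by (3.2). Also $|D-D_0|\le\frac52|g|$ and $|X-\Lambda|\le2|g|/\eta+2|g'|$. Hence
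$$\Big|\frac XD-\frac\Lambda{D_0}\Big|=\Big|\frac XD\cdot\frac{D_0-D}{D_0}+\frac{X-\Lambda}{D_0}\Big|\le\frac{11|g|+\eta|g'|}{\eta Y},$$
which suffices.

Suppose that $|g|>1/2$. We have $|\Lambda/D_0|\le1/(\eta Y)$. If $|1+g|\ge Y/2$, then (3.2) gives $|X/D|\le8/(\eta Y)$. Otherwise $|D|\ge|ab|-Y^2/4\ge\frac34Y^2$, and $|X|\le3Y/\eta$ by (3.1), so $|X/D|\le4/(\eta Y)$. In both cases the left side is at most $9|g|/(\eta Y)\le18|g|^2/(\eta Y)$. ∎

### 3.3. The size as a continuous parameter

For real $n\ge N$, let $\mathbb H_n$ have a $\operatorname{Poi}(n)$ number of vertices, with i.i.d. weights of law $\mu_w$. Given these, distinct vertices $u,v$ are joined by an independent Poisson number of edges with mean
$$P_{uv}=\kappa(w_u,w_v)/n\le p.$$
Let $\rho_n$ be $1/n$ times the expected eigenvalue counting measure of $\mathbb H_n$. It is a probability measure.

We use two standard properties of $Z\sim\operatorname{Poi}(\theta)$:
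$$\mathbb E[Z\phi(Z)]=\theta\,\mathbb E\phi(Z+1),\qquad\theta\,\partial_\theta\mathbb E\phi(Z)=\mathbb E\big[Z(\phi(Z)-\phi(Z-1))\big].\tag{3.4}$$
We also use Mecke's formula [LP, Chapter 4]. It says that the expectation of a sum over $k$-tuples of distinct vertices equals $n^k$ times the expected summand for $k$ fresh vertices added to $\mathbb H_n$.

**Proposition 3.4.** *Let $\mathcal L_n(z)=\mathbb E\sum_{u\ne v}P_{uv}\ell_{uv}$, computed in $\mathbb H_n$. Under H.2, for every $z\in\mathbb C^+$,*
$$|S_{\rho_N}(z)-S_{\nu_\kappa}(z)|\le\frac{18p}{\eta^2}+\int_N^\infty|\mathcal L_n(z)|\,\frac{dn}{n^2}.$$

*Proof.* The factorial moments of the Poisson law give
$$\int x^k\,d\rho_n=\sum_\omega n^{-j(\omega)}\,t(H_\omega,\kappa).$$
This is a finite sum over closed walks of length $k$ in multigraphs, up to relabelling. Here $H_\omega$ is the multigraph traced by $\omega$, and $j(\omega)$ is its number of independent cycles. As $n\to\infty$ only trees survive. Hence $\rho_n\Rightarrow\nu_\kappa$ and $S_{\rho_n}(z)\to S_{\nu_\kappa}(z)$.

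Let $T(n)=\mathbb E\tau(\mathbb H_n)=nS_{\rho_n}(z)$. The vertex intensity is proportional to $n$, and the edge intensities are proportional to $1/n$. Apply the second formula in (3.4) to both; the bound $|\tau(H)|\le|V(H)|/\eta$ justifies the differentiation. We get
$$n\frac{dT}{dn}=\mathbb E\sum_v\big(\tau(\mathbb H_n)-\tau(\mathbb H_n-v)\big)-\mathbb E\sum_e\big(\tau(\mathbb H_n)-\tau(\mathbb H_n-e)\big)=T(n)-\mathbb E\,\mathcal E(\mathbb H_n).$$
Proposition 3.2 and the first formula in (3.4) now give
$$\frac{d}{dn}S_{\rho_n}(z)=-\frac{\mathbb E\,\mathcal E(\mathbb H_n)}{n^2}=-\frac1{2n^2}\,\mathbb E\sum_{u\ne v}P_{uv}J_{uv}(\mathbb H_n).$$
By Lemma 3.3, (3.1) and $P_{uv}\le Np/n$, the right side differs from $-\mathcal L_n/n^2$ by at most $18Np/(n^2\eta^2)$. Integrate over $n\ge N$. ∎

## 4. Averaging over the energy: Proof of Theorems 2.1 and 2.4

Throughout this section we assume H.1 and H.2. We let $K\ge d$ and write $L=L(\eta)=\log(e+K/\eta)$.

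### 4.1. The linear term

**Proposition 4.1.** *For every $\eta>0$,*
$$\int_{-K}^K|S_{\rho_N}-S_{\nu_\kappa}|(E+\mathrm i\eta)\,dE\le\frac{Cdp}{\eta^2}\,L\big(K+\sqrt{dL}\big).\tag{4.1}$$

*Proof.* By Proposition 3.4 it suffices to show, for $n\ge N$, that $\int_{-K}^K|\mathcal L_n|\,dE$ is at most $N$ times the right side of (4.1).

*Step 1: removing $v$ from the diagonal entry.* Let $R=R^{(v)}$ be the resolvent of $\mathbb H_n-v$, and put $\tilde\ell_{uv}=G_{uv}\beta_v'/(\beta_v+R_{uu})$. By Lemma 3.1(3),
$$\tilde\ell_{uv}-\ell_{uv}=-\frac{\beta_v'}{\beta_v+R_{uu}}\cdot\frac{G_{uv}^3}{1-G_{uu}G_{vv}}.$$
By Lemma 3.1(2), $|\beta_v'/(\beta_v+r)|\le1/\eta$ for every $r\in\mathbb C^+$. With (3.3) this gives
$$|\tilde\ell_{uv}-\ell_{uv}|\le\frac1\eta\min\Big(\frac{|G_{uv}|^3}{2Y_{uv}},\,2|G_{uv}|\Big)\le\frac{|G_{uv}|^2}\eta\Big(\frac1{Y_{uv}}+2\Big).$$
Use (3.1), Ward's identity and $\int_{\mathbb R}y_v\,dE=\pi$. We obtain
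$$\int_{-K}^K\mathbb E\sum_{u\ne v}P_{uv}|\tilde\ell_{uv}-\ell_{uv}|\,dE\le\frac{CNpK}{\eta^2}.$$
So we may replace $\ell$ by $\tilde\ell$.

*Step 2: a second random neighbour.* Condition on the vertices, their weights and the graph $\mathbb H_n-v$. The entries of $\xi=(A_{xv})_{x\ne v}$ are then independent Poisson variables with means $P_{xv}$. Insert $G_{uv}=\sum_xR_{ux}\xi_x/\beta_v$ and apply (3.4) to $\xi_x$. This shows that $\sum_uP_{uv}\tilde\ell_{uv}$ has the same conditional expectation as
$$Q_v=\sum_{u,x\ne v}P_{uv}P_{xv}R_{ux}\,\frac{\beta_{vx}'/\beta_{vx}}{R_{uu}+\beta_{vx}},\qquad\beta_{vx}=z+(\xi+e_x)^{\mathsf T}R(\xi+e_x).$$

Let $\sigma_x=\operatorname{Im}\beta_{vx}/|\beta_{vx}|$. Then $|\eta\beta'_{vx}/\beta_{vx}|\le\sigma_x$. With $\zeta=\xi+e_x$,
$$|\beta_{vx}|\le(|z|+\|\zeta\|)(1+\|R\zeta\|^2),\qquad\text{so}\qquad\sigma_x\ge\frac\eta{|z|+\deg v+1}.$$
Apply Lemma 6.1 with $\epsilon=\eta/(K+\eta)$. For $|E|\le K$ we have $1+\epsilon/\sigma_x\le3+\deg v/K$ and $\log(e/\epsilon)\le2L$. The Cauchy–Schwarz inequality in $v$ then gives
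$$\sum_v|Q_v|\le\frac{C\sqrt L}{\eta^2}\sqrt{U_1U_2},\qquad U_1=\sum_{u\ne v}\frac{P_{uv}^2}{|R^{(v)}_{uu}|},\qquad U_2=\sum_{x\ne v}\frac{P_{xv}^2\,(3+\deg v/K)}{|\beta_{vx}|}.\tag{4.2}$$

*Step 3: the energy integral.* Put $\Theta=2\operatorname{arsinh}(K/\eta)$, so that $\Theta\le4L$ and $\eta\Theta\le2K$. Every finite positive measure $m$ satisfies $\int_{-K}^K|S_m|\,dE\le\Theta\,m(\mathbb R)$.

The function $-1/\beta_{vx}$ is a diagonal resolvent entry, so it is the Stieltjes transform of a probability measure. The function $-1/R^{(v)}_{uu}-z$ is the Stieltjes transform of a measure of mass $\sum_{x\ne u,v}A_{ux}^2$. Hence
$$\int_{-K}^K\frac{dE}{|\beta_{vx}|}\le\Theta,\qquad\int_{-K}^K\frac{dE}{|R_{uu}^{(v)}|}\le2K(K+\eta)+\Theta\sum_{x\ne u,v}A_{ux}^2 .$$

Apply Mecke's formula to the pairs of vertices in $U_1$ and $U_2$. We have $\iint\kappa^2\le Npd$. Given the two weights, $\sum_{x\neq u,v}A_{ux}^2$ has mean at most $2d$, and $\deg v$ has mean at most $d+1\le2K$. Therefore
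$$\int_{-K}^K\mathbb EU_1\,dE\le CNpd\,\big(K(K+\eta)+d\Theta\big),\qquad\int_{-K}^K\mathbb EU_2\,dE\le CNpd\,\Theta .$$
The product of these bounds is at most $C(Npd)^2(K^2L+dL^2)$. Applying the Cauchy–Schwarz inequality to (4.2) finishes the proof. ∎

### 4.2. From Poisson to fixed vertices

Let $\mathbb G_N^*$ be the multigraph on $[N]$ in which each Bernoulli edge is replaced by a $\operatorname{Poi}(p_{ij})$ number of edges. Let $\mu_N^*$ be its expected ESD.

In setting (D), the graph $\mathbb H_N$ contains an independent $\operatorname{Poi}(1)$ number of copies of each vertex $i$, while $\mathbb G_N^*$ contains exactly one. The two graphs differ at a positive fraction of the vertices. Their mean spectra are nevertheless close.

**Proposition 4.2.** *In setting (D), for every $\eta>0$,*
$$\int_{\mathbb R}|S_{\mu_N^*}-S_{\rho_N}|(E+\mathrm i\eta)\,dE\le\frac{Cdp}{\eta^2}.$$

*Proof.* Replace the $N$ Poisson multiplicities by $1$, one at a time. At step $i$, let $\phi(k)$ be the expectation of $\tau$ when $i$ has $k$ copies. Let $Z_s\sim\operatorname{Poi}(s)$, and let $\nabla$ be the forward difference. Differentiating $(1-t)\mathbb E\phi(Z_{1-t})+t\,\mathbb E\phi(Z_{1-t}+1)$ in $t$ gives
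$$\mathbb E\phi(Z_1)-\phi(1)=\int_0^1t\,\mathbb E\nabla^2\phi(Z_{1-t})\,dt .$$
It therefore suffices to prove $\int|\nabla^2\phi(k)|\,dE\le Cdp/\eta^2$ for every $k$.

Let $H$ be the graph with $k$ copies of $i$, and let $R$ be its resolvent. Add two more copies $v,\tilde v$. They are not adjacent, since $p_{ii}=0$. Given $H$ and its weights, their columns $\xi,\tilde\xi$ are independent vectors of independent Poisson variables with a common mean vector $m$. This vector satisfies $m_u\le p$ and $\mathbb E\|m\|^2=\sum_jp_{ij}^2\le dp$. Put
$$\beta=z+\xi^{\mathsf T}R\xi,\qquad\tilde\beta=z+\tilde\xi^{\mathsf T}R\tilde\xi,\qquad\gamma=\tilde\xi^{\mathsf T}R\xi,\qquad\theta=\gamma^2/(\beta\tilde\beta).$$
The Schur formula for determinants gives $\nabla^2\phi(k)=\mathbb E\Omega$, where
$$\Omega=\tau(H+v+\tilde v)-\tau(H+v)-\tau(H+\tilde v)+\tau(H)=\frac{\theta'}{1-\theta}.$$
We have $\Omega=\theta'+\theta\Omega$, and $|\Omega|\le2/\eta$ by Lemma 3.1(4). Using Lemma 3.1(2) for $\beta$ and $\tilde\beta$, we get
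$$|\Omega|\le\frac{2|\gamma||\gamma'|}{|\beta\tilde\beta|}+\frac{4|\theta|}\eta\le\frac{5(|\gamma|^2+\eta^2|\gamma'|^2)}{2\eta}\Big(\frac1{|\beta|^2}+\frac1{|\tilde\beta|^2}\Big).$$

By symmetry it is enough to treat the term with $|\beta|^{-2}$. For a fixed complex vector $x$,
$$\mathbb E\big[|\tilde\xi^{\mathsf T}x|^2\,\big|\,H\big]\le(p+\|m\|^2)\|x\|^2 .$$
Apply this to $x=R\xi$ and to $x=\eta R^2\xi$. Both have squared norm at most $\operatorname{Im}\beta/\eta$. Hence
$$\mathbb E|\Omega|\le\frac{10}{\eta^2}\,\mathbb E\big[(p+\|m\|^2)\operatorname{Im}(-1/\beta)\big].$$
Since $\int\operatorname{Im}(-1/\beta)\,dE=\pi$, the claim follows. ∎

The remaining comparisons are routine.

**Lemma 4.3.** *Let $K_0=6d\log(1/p)$.*

1. *$W_1(\bar\mu_N,\mu_N^*)\le dp$ and $|S_{\bar\mu_N}-S_{\mu_N^*}|\le dp/\eta$.*
2. *In setting (R), $W_1(\mu_N^*,\rho_N)\le Cd/\sqrt N$ and $|S_{\mu_N^*}-S_{\rho_N}|\le1/(\sqrt N\eta)$.*
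3. *The integral of $(|x|-K_0)_+$ against each of $\bar\mu_N$, $\mu_N^*$, $\rho_n$ and $\nu_\kappa$ is at most $2K_0p$.*
4. *$\mathbb EW_1(\mu_N,\bar\mu_N)\le CK_0\sqrt p$ and $\mathbb E|S_{\mu_N}-S_{\bar\mu_N}|\le2/(\sqrt N\eta)$.*

*Proof.* An edge is a perturbation of trace norm $2$. By Lidskii's inequality, it changes $\operatorname{Tr}\varphi(A)$ by at most $2$ when $\varphi$ is $1$-Lipschitz. It changes $\tau$ by at most $2/\eta$.

(1) A Bernoulli and a Poisson variable with mean $q$ can be coupled with mean absolute difference at most $q^2$. So $\mathbb G_N$ and $\mathbb G_N^*$ can be coupled to differ by at most $Ndp/2$ edges on average.

(2) Realise $\mathbb G^*_N$ and $\mathbb H_N$ on the first $N$ and the first $Z\sim\operatorname{Poi}(N)$ vertices of one infinite multigraph. On average they differ by at most $\sqrt N$ vertices, and by at most $\frac dN\mathbb E|\binom Z2-\binom N2|\le Cd\sqrt N$ edges. For the first bound, normalise $\varphi(0)=0$, so that isolated vertices do not contribute. For the second, use Lemma 3.1(4).

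(3) Deleting all edges at vertices of degree above $K_0$ leaves a matrix of norm at most $K_0$. Hence
$$\operatorname{Tr}(|A|-K_0)_+\le2\sum_v\deg v\,\mathbf 1_{\{\deg v>K_0\}}\le2K_0\sum_ve^{\deg v-K_0}.$$
A Bernoulli or Poisson variable $B$ with mean $q\le1/2$ satisfies $\mathbb Ee^B\le1+3q$. So $\mathbb Ee^{\deg v}\le e^{3d}$ for a vertex of $\mathbb G_N$ or $\mathbb G_N^*$, and for a fresh vertex of $\mathbb H_n$. Moreover $e^{3d-K_0}\le p$. The bound for $\nu_\kappa$ follows from $\rho_n\Rightarrow\nu_\kappa$.

(4) Generate the edges from independent uniform variables $U_{ij}$. Changing the block $(w_i,(U_{ij})_{j<i})$ affects only edges at $i$. It therefore moves $F_{\mu_N}(x)$ by at most $2/N$, by interlacing, and $S_{\mu_N}$ by at most $2/(N\eta)$. The Efron–Stein inequality gives the second bound, and also $\mathbb E|F_{\mu_N}(x)-F_{\bar\mu_N}(x)|\le2N^{-1/2}\le2\sqrt p$. Integrate this over $|x|\le K_0$ and use (3) elsewhere. ∎

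### 4.3. Conclusion

*Proof of Theorem 2.1.* Let $K=2K_0$. Put $\mu=\mu_N^*$ in setting (D) and $\mu=\rho_N$ in setting (R). By Lemma 4.3, it suffices to show that $W_1(\mu,\nu_\kappa)\le CK\sqrt p$.

By Propositions 4.1 and 4.2, the function
$$I(\eta)=\int_{-K}^K|S_\mu-S_{\nu_\kappa}|(E+\mathrm i\eta)\,dE$$
obeys the bound (4.1). Let $\delta=K\sqrt p$. For $\eta\ge\delta$ we have $L\le C\log(1/p)$, and hence $I(\eta)\le CK^2p/\eta^2$.

Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Let $\tilde\varphi$ agree with $\varphi$ on $[-K_0,K_0]$, vanish outside $[-K,K]$, and be linear on the two remaining intervals. Then $\tilde\varphi$ is $1$-Lipschitz and $|\varphi-\tilde\varphi|\le2(|x|-K_0)_+$. Lemmas 4.3(3) and 6.2 give
$$\Big|\int\varphi\,d(\mu-\nu_\kappa)\Big|\le8K_0p+C\Big(\delta+\frac{K^2p}\delta\Big)\le CK\sqrt p.\qquad∎$$

*Proof of Theorem 2.4.* We may assume $K\ge d$. For $\mu=\mu_N^*$, Propositions 4.1 and 4.2 give $I(\eta)\le C_{K,d}\,pL^{3/2}/\eta^2$. Apply the second part of Lemma 6.2 with $\delta=\sqrt p/2$, noting that $\|\varphi'\|_\infty\le2K\|\varphi''\|_\infty$. Then use Lemma 4.3(1). ∎

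*Proof of Corollary 2.3.* Take two kernels $\kappa_1,\kappa_2$ on one space, and couple their graphs $\mathbb H_n$ on the same vertices. They can be made to differ by $\frac n2\|\kappa_1-\kappa_2\|_{L^1}$ edges on average. Letting $n\to\infty$ gives
$$W_1(\nu_{\kappa_1},\nu_{\kappa_2})\le\|\kappa_1-\kappa_2\|_{L^1}.$$

Equip $[N]\times[0,\infty)$ with a coupling of $o_N$ and $W$. Lift the kernels $N\varepsilon_Nf(w_i,w_j)\mathbf 1_{i\ne j}$ and $\lambda f(x,y)$ to this space. This does not change the moments (2.1). The infimum over couplings of their $L^1$ distance is at most $C_{\lambda,f}(|N\varepsilon_N-\lambda|+N^{-1}+\Delta_N)$. Now apply Theorem 2.1 with $d=Np=1\vee2\lambda\sup f$. Allowing loops, as [AHM] does, changes the expected distance by $O(1/N)$. ∎

## 5. Sharpness: Proof of Theorems 2.2 and 2.5

### 5.1. The lower bound

We use the following theorem of Heilmann and Lieb [HL, Section 4]. Give the edges of a finite graph weights $a_{ij}\ge0$ with $\max_i\sum_ja_{ij}\le B$. Then
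$$\sum_{\text{matchings }\mathcal M}t^{|\mathcal M|}\prod_{ij\in\mathcal M}a_{ij}=\prod_k(1+\theta_kt)\qquad\text{with }0\le\theta_k\le4B.\tag{5.1}$$

*Proof of Theorem 2.2.* The bound is linear in $\bar d$, so in setting (R) we may condition on the weights. Let $U$ be the set of vertices in components with at most two vertices. Condition on $U$ and on the graph outside $U$. The graph on $U$ is then a random matching, whose probability is proportional to the product of the weights $a_{ij}=p_{ij}/(1-p_{ij})\le2p$.

Let $Z$ be its size. Under the conditioning,
$$\operatorname{Tr}\varphi(\mathbf M_N)=\text{constant}+\big(\varphi(1)+\varphi(-1)-2\varphi(0)\big)Z .$$
Write $\hat{\mathbb E}$ for the conditional expectation. By (5.1), $Z$ is distributed as a sum of at most $N/2$ independent Bernoulli variables with parameters $\theta_k/(1+\theta_k)$, where $\theta_k\le8Np$. So its conditional variance $s^2$ satisfies
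$$\frac{\hat{\mathbb E}Z}{1+8Np}\le s^2\le\frac N8,$$
and its fourth central moment is at most $3s^4+s^2$. For every $c'\in\mathbb C$, Hölder's inequality gives
$$2\,\hat{\mathbb E}|Z-c'|\ge\hat{\mathbb E}|Z-\hat{\mathbb E}Z|\ge\frac{s^2}{\sqrt{3s^2+1}}\ge\frac{\hat{\mathbb E}Z}{(1+8Np)\sqrt N}.$$
Finally, $ij$ is an isolated edge with probability at least $p_{ij}(1-p)^{2N}\ge p_{ij}e^{-4Np}$. Hence $\mathbb EZ\ge e^{-4Np}N\bar d/2$. Take expectations and divide by $N$. ∎

### 5.2. The Stieltjes transform at fixed energy

*Proof of Theorem 2.5.* Take $d=Np=1\vee\sup\kappa$. We may assume $\eta\ge1/N$, since otherwise the trivial bound $2/\eta$ suffices.

In $\mathbb H_n$, let $\ell$ be the matrix $(\ell_{uv})$ with zero diagonal. Let $G^\circ$ be $G$ with its diagonal removed, so that $\|G^\circ\|\le2/\eta$. Then
$$\ell=-\mathrm i\int_0^\infty\operatorname{diag}(e^{\mathrm itG_{uu}})\;G^\circ\;\operatorname{diag}(\beta_v'e^{\mathrm it\beta_v})\,dt .$$
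Let $M$ be the number of edges. By Lemma 3.1(3), the numbers $h_v=\operatorname{Im}\beta_v$ lie in $[\eta,B]$, where $B=\eta+M^2/\eta$. Splitting the integral at $1/B$ and $1/\eta$, we get
$$\|\ell\|\le\frac2{\eta^2}\int_0^\infty\max_vh_ve^{-th_v}\,dt\le\frac2{\eta^2}\big(2+\log(B/\eta)\big)\le\frac C{\eta^2}\log(e+M/\eta).$$

By the spectral theorem, $\kappa=\sum_k\alpha_k\,\psi_k\otimes\psi_k$ almost everywhere, where the $\psi_k$ are real and orthonormal and $\sum_k|\alpha_k|<\infty$. Mecke's formula and Jensen's inequality give
$$|\mathcal L_n|\le\frac1n\sum_k|\alpha_k|\;\mathbb E\Big[\|\ell\|\sum_u\psi_k(w_u)^2\Big]\le\frac{C_\kappa}{\eta^2}\log(e+nd/\eta).$$
Proposition 3.4 then yields $|S_{\rho_N}-S_{\nu_\kappa}|\le C_\kappa\log N/(N\eta^2)$. The upper bound follows from parts (1), (2) and (4) of Lemma 4.3.

For the lower bound, apply Theorem 2.2 to $\varphi(x)=(x-\mathrm i\eta)^{-1}$. For $\eta\le1$,
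$$|\varphi(1)+\varphi(-1)-2\varphi(0)|=\frac2{\eta(1+\eta^2)}\ge\frac1\eta.\qquad∎$$

## 6. Appendix

The first lemma separates variables by an integral formula familiar from the theory of Schur multipliers.

**Lemma 6.1.** *Let $R$ be a square matrix, let $m_u\ge0$ and $r_u,\beta_x\in\mathbb C^+$, and let $|c_x|\le\sigma_x:=\operatorname{Im}\beta_x/|\beta_x|$. For $0<\epsilon<1$,*
$$\Big|\sum_{u,x}\frac{m_um_xR_{ux}c_x}{r_u+\beta_x}\Big|\le2\|R\|\sqrt{\log(e/\epsilon)}\,\Big(\sum_u\frac{m_u^2}{|r_u|}\Big)^{1/2}\Big(\sum_x\frac{m_x^2}{|\beta_x|}\Big(1+\frac\epsilon{\sigma_x}\Big)\Big)^{1/2}.$$

*Proof.* For $|\operatorname{Im}s|<\pi$ we have $\int_{\mathbb R}e^{\mathrm its}/\cosh(\pi t)\,dt=1/\cosh(s/2)$. Taking $s=\log r-\log\beta$, with principal branches, gives
$$\frac1{r+\beta}=\int_{\mathbb R}\frac{r^{-1/2+\mathrm it}\,\beta^{-1/2-\mathrm it}}{2\cosh\pi t}\,dt .$$
Note that $\sigma=\sin\arg\beta\le\min(\arg\beta,\pi-\arg\beta)$. For $t\ge0$ we have $|r^{\mathrm it}|\le1$ and $|\beta^{-\mathrm it}|/(2\cosh\pi t)\le e^{-t\sigma}$. For $t<0$ we have $|r^{\mathrm it}|/(2\cosh\pi t)\le1$ and $|\beta^{-\mathrm it}|\le e^{-|t|\sigma}$. The left side of the claim is therefore at most
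$$2\|R\|\Big(\sum_u\frac{m_u^2}{|r_u|}\Big)^{1/2}\int_0^\infty\Big(\sum_x\frac{m_x^2}{|\beta_x|}\sigma_x^2e^{-2t\sigma_x}\Big)^{1/2}dt .$$
Apply the Cauchy–Schwarz inequality with the weight $h(t)=(1+t)(1+\epsilon t)$. It satisfies
$$\int_0^\infty\frac{dt}{h(t)}=\frac{\log(1/\epsilon)}{1-\epsilon}\le\log\frac e\epsilon,\qquad\int_0^\infty h(t)\,\sigma^2e^{-2t\sigma}\,dt=\frac\sigma2+\frac{1+\epsilon}4+\frac\epsilon{4\sigma}\le1+\frac\epsilon\sigma.\qquad∎$$

**Lemma 6.2 (Smoothing).** *Let $\mu,\nu$ be probability measures, and put $I(\eta)=\int_{-K}^K|S_\mu-S_\nu|(E+\mathrm i\eta)\,dE$. If $\varphi$ is real, Lipschitz and supported in $[-K,K]$, then for $\delta>0$,*
$$\Big|\int\varphi\,d(\mu-\nu)\Big|\le C\|\varphi'\|_\infty\Big(\delta+\int_\delta^\infty I(\eta)\,d\eta\Big).$$
*If moreover $\varphi\in C^2$ and $\delta\le1/2$, the left side is at most*
$$C\|\varphi''\|_\infty\Big(\delta^2+\int_\delta^1\eta I(\eta)\,d\eta\Big)+C\|\varphi'\|_\infty\Big(I(1)+\int_1^\infty I(\eta)\,d\eta\Big).$$

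*Proof.* Put
$$u(\eta)=\frac1\pi\int\varphi(E)\operatorname{Im}(S_\mu-S_\nu)(E+\mathrm i\eta)\,dE,$$
so that $u(\infty)=0$. The Cauchy–Riemann equations and integration by parts give $|\partial_\eta u|\le\|\varphi'\|_\infty I(\eta)$. In the $C^2$ case they also give $|\partial_\eta^2u|\le\|\varphi''\|_\infty I(\eta)$.

We have $2u(\delta)-u(2\delta)=\int(k_\delta*\varphi)\,d(\mu-\nu)$, where
$$k_\delta(x)=\frac{6\delta^3}{\pi(x^2+\delta^2)(x^2+4\delta^2)}.$$
This is an even probability density with variance $2\delta^2$. Hence $\|k_\delta*\varphi-\varphi\|_\infty$ is at most $\sqrt2\,\delta\|\varphi'\|_\infty$, and at most $\delta^2\|\varphi''\|_\infty$ in the $C^2$ case.

For the first bound, estimate $u(\delta)$ and $u(2\delta)$ by integrating $\partial_\eta u$ from infinity. For the second, use Taylor's formula
$$u(t)=u(1)-(1-t)\,\partial_\eta u(1)+\int_t^1(\eta-t)\,\partial^2_\eta u(\eta)\,d\eta$$
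at $t=\delta$ and $t=2\delta$. ∎

## References

[ASS] M. Aizenman, R. Sims, S. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Phys. Rev. B* 68 (2003).

[ADK] J. Alt, R. Ducatez, A. Knowles. Delocalization transition for critical Erdős–Rényi graphs. *Comm. Math. Phys.* 388 (2021).

[AB] A. Arras, C. Bordenave. Existence of absolutely continuous spectrum for Galton–Watson random trees. *Comm. Math. Phys.* 403 (2023).

[AHM] L. Avena, R. S. Hazra, N. Malhotra. Limiting spectra of inhomogeneous random graphs. arXiv:2312.02805.

[BHY] R. Bauerschmidt, J. Huang, H.-T. Yau. Local Kesten–McKay law for random regular graphs. *Comm. Math. Phys.* 369 (2019).

[BGM] F. Benaych-Georges, A. Guionnet, C. Male. Central limit theorems for linear statistics of heavy tailed random matrices. *Comm. Math. Phys.* 329 (2014).

[BJR] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31 (2007).

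[Bo] C. Bordenave. Sparse graphs and their Benjamini–Schramm limits: a spectral tour. arXiv:2510.10299.

[BL] C. Bordenave, M. Lelarge. Resolvent of large random graphs. *Random Structures Algorithms* 37 (2010).

[BCHHK] P. Bourgade, G. Cipolloni, J. Henheik, J. Huang, A. Knowles. Bulk universality for Erdős–Rényi graphs with diverging mean degree. arXiv:2612.28928.

[CGTV] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, R. van Handel. A new approach to strong convergence. arXiv:2405.16026.

[EKYY] L. Erdős, A. Knowles, H.-T. Yau, J. Yin. Spectral statistics of Erdős–Rényi graphs I: Local semicircle law. *Ann. Probab.* 41 (2013).

[HKM] Y. He, A. Knowles, M. Marcozzi. Local law and complete eigenvector delocalization for supercritical Erdős–Rényi graphs. *Ann. Probab.* 47 (2019).

[HL] O. J. Heilmann, E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25 (1972).

[HK] J. Henheik, A. Knowles. Bernoulli flow for Erdős–Rényi graphs. arXiv:2609.15566.

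[HY] J. Huang, H.-T. Yau. Spectrum of random $d$-regular graphs up to the edge. *Comm. Pure Appl. Math.* 77 (2024).

[KSV] O. Khorunzhy, M. Shcherbina, V. Vengerovsky. Eigenvalue distribution of large weighted random graphs. *J. Math. Phys.* 45 (2004).

[LP] G. Last, M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.

[MPL] F. L. Metz, G. Parisi, L. Leuzzi. Finite-size corrections to the spectrum of regular random graphs: an analytical solution. *Phys. Rev. E* 90 (2014).

[Sa] J. Salez. Every totally real algebraic integer is a tree eigenvalue. *J. Combin. Theory Ser. B* 111 (2015).

[ST] M. Shcherbina, B. Tirozzi. Central limit theorem for fluctuations of linear eigenvalue statistics of large random graphs. *J. Math. Phys.* 51 (2010).
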